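\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\spr}{spread}
\DeclareMathOperator{\kl}{kl}

\title{Consensus Under Random Memory Loss:\\
A Sharp Threshold for Dynamic Networks with a Large Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study $n$ agents that each lose their memory independently with
probability~$q$ in every round.
They communicate over an arbitrary sequence of connected undirected graphs of
degree at most~$d$, chosen independently of the losses.
For $\ln n\,\ln\ln n\ll d\ll n$, we show that consensus has a sharp threshold
at $q=(\ln d)/d$.
Below it, adopting the largest available value gives agreement in expected
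time $n(\ln n)^{O(1)}$.
Above it, there is a graph sequence on which every algorithm needs
$e^{\Omega(qn)}$ rounds.
For fixed~$d$, linear averaging rules whose weights depend neither on the
values nor on past losses have their threshold between $1/(d+1)$ and $1/(d-2)$.
\end{abstract}

\section{Introduction}

A group of agents can agree on a real value by repeatedly combining the values
of their neighbors.
This mechanism underlies models of flocking and opinion formation as well as
protocols for sensor networks, and it tolerates drastic changes of the
communication graph.
That tolerance rests on local memory.
An agent that has learned something can keep it until the network offers a link
on which to pass it on.
In the language of averaging, the agents have \emph{self-confidence}.

Nowak~\cite{Now13} asked what remains when local memory fails.
He modeled a memory loss as a missing self-loop, and showed that in several
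convergence theorems the self-loops can be replaced by an \emph{aperiodic
core}, a permanent subgraph in which values circulate.
Thus unreliable memory is harmless if suitable links never change, and changing
links are harmless if memory is reliable.
This leaves open the case in which nothing is permanent.
How much memory loss can a fully dynamic network absorb?

We consider this question for independent losses of probability~$q$, in
undirected networks that are connected in every round, have degrees at
most~$d$, and are chosen without knowledge of the losses.
Consensus is possible for every $q<1$, since a long period without losses
eventually occurs.
The issue is how long it takes.
When $\ln n\,\ln\ln n\ll d\ll n$, the answer changes abruptly at $q=(\ln d)/d$.
More precisely, we prove the following for each $\varepsilon\in(0,1)$ and all
sufficiently large $d\le n$.
\begin{itemize}
\item If $q\le(1-\varepsilon)(\ln d)/d$ and $d/\ln d\ge C(\varepsilon)\ln n$,
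then every initial value reaches every agent in expected time
$n(\ln n)^{O(1)}$ (Theorem~\ref{thm:below}).
On a path this takes $n-1$ rounds even without losses.
\item If $q\ge(1+\varepsilon)(\ln d)/d$ and $n\ge16d$, then some sequence of
trees keeps two agents in full disagreement for $e^{\Omega(qn)}$ rounds
(Theorem~\ref{thm:above}).
This holds for all algorithms, even with unbounded messages and advance
knowledge of the graphs.
\end{itemize}
We also show that linear averaging rules, with weights that ignore the values
and the past losses, break down already at $q\approx1/d$
(Theorem~\ref{thm:linear}).

The first result is the hardest.
Once $q$ exceeds about $1/d$, a network that knew which agents are informed
could make their number decrease in expectation.
A proof must therefore exploit the network's ignorance.
We do so with a potential that allows information about the informed set to be
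bought, at a price proportional to mutual information.

Section~\ref{sec:prelim} describes the model and earlier work, and reduces
consensus to a question about walks.
Section~\ref{sec:potential} defines the potential.
Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the
threshold, and Section~\ref{sec:linear} treats linear rules.
Section~\ref{sec:conclusion} states what remains open.

\section{Consensus with Memory Loss}\label{sec:prelim}

\subsection{Computational Model}

The agents are the elements of $[n]=\{1,\dots,n\}$, where $n\ge3$.
A \emph{$d$-network} is a deterministic sequence $G_1,G_2,\dots$ of connected
undirected graphs on~$[n]$, without loops and with all degrees at most~$d$.
Let $M_i(t)$, for $i\in[n]$ and $t\ge1$, be independent variables equal to~$0$
with probability~$q$ and to~$1$ otherwise.

In round~$t$, every agent first sends messages to its neighbors in~$G_t$.
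Then agent~$i$ loses its state if $M_i(t)=0$.
Finally it computes its state at time~$t$ from the received messages and, if
$M_i(t)=1$, from its previous state.
So, as in~\cite{Now13}, a loss removes one self-loop from the communication
digraph.
The state determines an output $x_i(t)\in\mathbb{R}$.
The initial value $x_i(0)$ is stored only in the initial state.
We write $\spr(x)=\max_ix_i-\min_ix_i$.

An \emph{algorithm} may use states and messages of any size.
Its agents may always consult their identities, the time, the entire network,
all the variables $M_i(t)$, and shared random bits.
We require only that, when all initial values are equal, all outputs equal that
value.

Our positive results need none of these resources.
In the \emph{maximum rule}, $x_i(t)$ is the largest value available to~$i$ in
round~$t$.
In a \emph{linear rule},
\[
x(t)=A(t)\,x(t-1)
\]
for a row stochastic matrix $A(t)$ determined by the network, by~$t$, and by
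the losses of round~$t$.
Here $A_{i,j}(t)$ may be positive only if $j$ is a neighbor of~$i$ in~$G_t$, or
if $j=i$ and $M_i(t)=1$.

\begin{ex}\label{ex:star}
Attach about $d$ informed leaves to an uninformed hub.
In one round the hub learns the information, and about $qd$ leaves forget it.
This is a net loss as soon as $q>1/d$.
But a network fixed in advance does not know which leaves have forgotten.
To be confident that all of them have, it must continue for about $(\ln d)/q$
rounds, using up a fresh hub in each.
This pays off only if $q>(\ln d)/d$.
\end{ex}

\subsection{Related Work}

The classical convergence theorems for dynamic networks assume
self-confidence~\cite{Tsi84,Mor05,CMA08}.
With reliable memory, flooding takes at most $n-1$ rounds in every sequence of
connected graphs~\cite{KLO10}, and averaging with suitable doubly stochastic
weights takes polynomial time~\cite{NOOT09}.
Nowak's theorems~\cite{Now13} dispense with self-confidence but need a core.
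They do not cover general $d$-networks with $q>0$, because almost surely every
self-loop is eventually missing, and the graphs need not share an edge.

Avin, Kouck\'y, and Lotter~\cite{AKL08} showed that a star whose center keeps
changing slows a random walk down exponentially.
Similar examples are known for equal-neighbor averaging~\cite{OT13} and for
pull voting~\cite{SS21}.
They concern particular update rules and use degrees proportional to~$n$.
The changing center is also the building block of our lower bounds.
We chain many small stars so as to respect the degree bound and reach the
threshold.

Flooding with limited memory has been studied with deterministic rules for
stopping or forgetting~\cite{BCF11,HT20}.
Random loss of information occurs in flooding with node churn~\cite{BCPTZ20}
and in contact processes with dynamic edges~\cite{LR20}, where the graph
sequence is random too.
We know of no earlier sharp threshold for random memory loss on worst-case
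graph sequences.

The idea of removing correlations by conditioning on a variable of small
entropy is used in correlation rounding~\cite{RT12} and in mean-field
approximation~\cite{Eld20}.
Our potential borrows this idea.
What we add is a functional of this kind that increases along the dynamics.

\subsection{Graph Interpretation of Information Flow}

For $s\le t$, write $(j,s)\to(i,t)$ if there are agents
$j=i_s,i_{s+1},\dots,i_t=i$ such that, for each $s<\tau\le t$, either
$\{i_{\tau-1},i_\tau\}$ is an edge of~$G_\tau$, or $i_{\tau-1}=i_\tau$ and
$M_{i_\tau}(\tau)=1$.
Under any algorithm, the state of~$i$ at time~$t$ depends on $x_j(0)$ only if
$(j,0)\to(i,t)$.
Under the maximum rule, $x_i(t)$ is the maximum of these initial values.

Call $[s,t]$ \emph{complete} if $(j,s)\to(i,t)$ for all $i$ and~$j$.
Since every agent always has a neighbor, an interval containing a complete
interval is complete.
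The \emph{flooding time} is the least~$t$ for which $[0,t]$ is complete.

We use Harris' inequality~\cite{Har60}: two increasing events of finitely many
independent bits are nonnegatively correlated.

\begin{lem}\label{lem:amplify}
Suppose that $\PP\big((j,0)\to(i,T)\big)\ge\gamma>0$ for all $i,j$ in every
$d$-network on~$[n]$.
Then every such network has expected flooding time at most
$28\,T\gamma^{-3}\ln n$.
\end{lem}
\begin{proof}
Let $k=\lceil2\gamma^{-2}\ln n\rceil$.
For $1\le b\le k$, let $f_b(i)$ be the least~$j$ with $(j,(b-1)T)\to(i,bT)$.
The maps $f_b$ are independent, and Harris' inequality gives
$\PP\big(f_b(i)=f_b(i')=1\big)\ge\gamma^2$ for all $i,i'$.
So $f_1\circ\dots\circ f_k$ separates two given agents with probability at most
$(1-\gamma^2)^k\le n^{-2}$, and it is constant with probability at least $1/2$.
In that case some agent reaches all agents in $kT$ rounds.

Reversing the order of the rounds reverses all walks, as the graphs are
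undirected.
Hence, also with probability at least $1/2$, some agent is reached by all
agents in $kT$ rounds.

Now take consecutive intervals of lengths $kT$, $T$, and $kT$.
With probability at least $1/4$, all agents reach some~$j$ in the first, and
some~$i$ reaches all agents in the third.
Given the losses in these two intervals, $j$ reaches~$i$ in the second with
probability at least~$\gamma$.
So disjoint intervals of length $(2k+1)T$ are complete independently, each with
probability at least $\gamma/4$.
Finally, $2k+1\le7\gamma^{-2}\ln n$.
\end{proof}

\section{Information Potentials}\label{sec:potential}

We write $H$ for entropy and $I$ for mutual information, with natural
logarithms.
Fix $\varepsilon\in(0,1)$ and set
\[
\eta=\frac{\varepsilon}{4},\qquad
L=\ln d,\qquad
r=(1-3\eta)\frac Ld,\qquad
\alpha=d^{\eta-1},\qquad
\beta=L^{-3},\qquad
\theta=\frac1{\eta\alpha}.
\]
For $u\in[0,1]$ let
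\[
\psi(u)=\ln\left(1+\frac{\min\{u,\beta\}}{\alpha}\right).
\]
This function is concave, nondecreasing, and $(1/\alpha)$-Lipschitz, with
$\psi(0)=0$.
On $[0,\beta)$ its derivative is $1/(\alpha+u)$.

The \emph{information potential} of a random set $S\subseteq[n]$ is
\begin{equation}\label{eq:potential}
\Psi(S)=\inf_W\left\{\sum_{i=1}^n\EE\,\psi\big(\PP(i\in S\mid W)\big)
+\theta\,I(W;S)\right\},
\end{equation}
where $W$ ranges over all finitely valued random variables jointly distributed
with~$S$.
It depends only on the law of~$S$.

Think of $W$ as advice about which agents are informed.
By concavity, advice lowers the sum, but it must be paid for.
The price~$\theta$ is much larger than the contribution of one agent and much
smaller than~$d$.
So it is too expensive to observe agents one by one, while it is worthwhile to
observe a bit on which a whole large star depends.

\section{Loss Rates Below the Threshold}\label{sec:below}

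\begin{thm}\label{thm:below}
For every $\varepsilon\in(0,1)$ there is a constant~$C$ with the following
property.
If $C\le d\le n$,
\[
\frac d{\ln d}\ge C\ln n,
\qquad\text{and}\qquad
q\le(1-\varepsilon)\frac{\ln d}d,
\]
then every $d$-network has expected flooding time at most
$Cn(\ln d)^{10}\ln n$.
\end{thm}

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:below}, the maximum rule reaches exact
agreement in expected time $O\big(n(\ln n)^{11}\big)$.
Agents that forward all pairs $(j,x_j(0))$ they know obtain the exact initial
average in the same time.
\end{cor}

The remainder of this section proves the theorem.
We choose $C$ so large that
\begin{gather}
4r\le\alpha\le\beta/4,\qquad \beta\le1/8,\qquad \psi(1)\le L,\qquad
\ln(e/\alpha)\le L,\qquad L^3/8\ge L+1,\label{eq:easy}\\
-d\ln(1-r)\le(1-\eta)\ln\frac{\beta}{2\alpha},\label{eq:key}\\
2r\theta L\le1,\qquad
\frac8L+\frac{20\,r\ln n}{\eta}+4r\theta\le1.\label{eq:price}
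\end{gather}
This is possible.
The inequalities~\eqref{eq:easy} hold for large~$d$, and we use them without
comment.
The two sides of~\eqref{eq:key} are asymptotic to $(1-3\eta)L$ and
$(1-\eta)^2L$.
For~\eqref{eq:price}, note that $r\theta L\le L^2d^{-\eta}/\eta$ and
$r\ln n\le1/C$.

We first analyze one round.
Fix a connected graph of degree at most~$d$ and a random nonempty set
$S\subseteq[n]$ with an arbitrary law.
Let $X_i$ indicate that $i\in S$, and let $Y_i$ indicate that $i$ has a
neighbor in~$S$.
Put
\[
u_i=\PP(X_i=1),\quad
a_i=\PP(X_i=0,Y_i=1),\quad
b_i=\PP(X_i=1,Y_i=0),\quad
v_i=u_i+a_i-rb_i.
\]
Thus $v_i$ is the probability that $i$ is informed after one round with loss
rate~$r$.
We have $v_i=(1-r)(u_i+a_i)+r\,\PP(Y_i=1)$.
So for every neighbor~$c$ of~$i$,
\begin{equation}\label{eq:neighbor}
v_i\ge\PP(Y_i=1)\ge u_c
\qquad\text{and}\qquad
v_i\ge(1-r)u_i+ru_c.
\end{equation}
Define the \emph{gains} $g_i=\big(\psi(v_i)-\psi(u_i)\big)_+$ and their sum
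$\Gamma=\sum_ig_i$.

The first lemma shows that, after suitable advice has been bought, all
decreases of~$\psi$ are covered and a fraction of the gains is left over.

\begin{lem}\label{lem:stars}
There is a function~$V$ of~$S$ such that
\[
\sum_i\EE\,\psi\big(\PP(i\in S\mid V)\big)+\theta H(V)
\le\sum_i\psi(v_i)-\eta\Gamma+n^{-2}.
\]
\end{lem}
\begin{proof}
Call $i$ \emph{declining} if $\psi(v_i)<\psi(u_i)$.
For such an~$i$ and any neighbor~$c$, the definitions and~\eqref{eq:neighbor}
give
\begin{equation}\label{eq:declining}
u_c\le v_i<u_i\le v_c,\qquad v_i<\beta,\qquad u_i\le2\beta\le\tfrac14,\qquad
a_i\le r.
\end{equation}
Assign each declining agent to one of its neighbors.
Fix an agent~$c$ whose set~$J$ of assigned agents is nonempty.
We construct a function~$V_c$ of~$S$ with
\begin{equation}\label{eq:star}
\sum_{i\in J}\EE\,\psi\big(\PP(i\in S\mid V_c)\big)+\theta H(V_c)
\le\sum_{i\in J}\psi(v_i)+(1-\eta)g_c+|J|\,n^{-3}.
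\end{equation}
Let $\ell=\sum_{i\in J}\big(\psi(u_i)-\psi(v_i)\big)$.
By~\eqref{eq:neighbor}, \eqref{eq:declining}, and concavity,
\begin{equation}\label{eq:ell}
\ell\le r\sum_{i\in J}\big(\psi(u_i)-\psi(u_c)\big)\le r|J|\,g_c.
\end{equation}
Since $v_i\ge(1-r)u_i$, the formula for~$\psi$ also gives
$\ell\le-d\ln(1-r)$.
We will use that a bit equal to~$1$ with probability at most~$y$ has entropy at
most $y\ln(e/y)$.

\medskip\noindent
\emph{Case 1: $\ell\le(1-\eta)g_c$ or $v_c<n^{-4}$.}
Take $V_c$ constant.
Under the first condition \eqref{eq:star} is immediate.
Under the second it follows from $\psi(u_i)\le v_c/\alpha\le n^{-3}$.

In the remaining cases we have $v_c\ge n^{-4}$ and
$\ell>(1-\eta)g_c\ge g_c/2$.
By~\eqref{eq:ell}, this forces $|J|>1/(2r)$.

\medskip\noindent
\emph{Case 2: $v_c\ge\beta$.}
Write $y=u_c$.
If $y<\alpha$, then $g_c\ge\ln\big(\beta/(2\alpha)\big)$, and \eqref{eq:key}
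gives $\ell\le(1-\eta)g_c$, which was excluded.
Hence $y\ge\alpha\ge4r$.
Take $V_c=X_c$.

For $i\in J$ we have $\PP(X_i=X_c=1)\ge y-a_i\ge3y/4$.
Using $u_i\le1/4$ and then $v_i\ge u_i-r$, we get
\[
\PP(X_i=1\mid X_c=0)\le\frac{u_i-3y/4}{1-y}\le u_i-\frac y2\le v_i-\frac y4.
\]
The derivative of~$\psi$ on $[0,v_i]$ is at least $1/(2\beta)$.
Therefore
\[
\EE\,\psi\big(\PP(i\in S\mid X_c)\big)
\le\psi(v_i-y/4)+yL
\le\psi(v_i)-\frac y{8\beta}+yL
\le\psi(v_i)-y.
\]
Summing over~$J$ saves at least $y/(2r)$.
The price is $\theta H(X_c)\le\theta yL\le y/(2r)$ by~\eqref{eq:price}.
This proves~\eqref{eq:star}.

\medskip\noindent
\emph{Case 3: $v_c<\beta$.}
Write $v=v_c$.
The first inequality in~\eqref{eq:ell} shows
\[
r\sum_{i\in J}\psi(u_i)\ge\ell+r|J|\,\psi(u_c)
\ge\frac{g_c+\psi(u_c)}2=\frac{\psi(v)}2.
\]
Since $\psi(v_i)\ge(1-r)\psi(u_i)$ and $\psi(v)\ge v/(\alpha+v)$, it follows
that
\begin{equation}\label{eq:available}
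\sum_{i\in J}\psi(v_i)\ge\frac v{4r(\alpha+v)}.
\end{equation}
Take $V_c=Y_c$.
It equals~$1$ with probability at most~$v$, and when it equals~$0$ no agent
of~$J$ is in~$S$.
So the left side of~\eqref{eq:star} is at most $v\big(dL+\theta\ln(e/v)\big)$.
We have $\ln(e/v)\le5\ln n$ and $v\ln(e/v)\le1$, whence
\[
4r(\alpha+v)\big(dL+\theta\ln(e/v)\big)
\le8r\beta dL+20\,r\alpha\theta\ln n+4r\theta\le1
\]
by~\eqref{eq:price}.
Together with~\eqref{eq:available}, this proves~\eqref{eq:star}.

\medskip
Let $V$ be the tuple of all the~$V_c$, so that $H(V)\le\sum_cH(V_c)$.
By Jensen's inequality, conditioning on~$V$ in place of~$V_c$ does not increase
the expectations in~\eqref{eq:star}.
For the same reason, an agent~$i$ that is not declining satisfies
\[
\EE\,\psi\big(\PP(i\in S\mid V)\big)\le\psi(u_i)=\psi(v_i)-g_i.
\]
The gains of these agents add up to~$\Gamma$.
Adding their inequalities to all instances of~\eqref{eq:star} proves the lemma.
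\end{proof}

Next, connectivity guarantees a gain as long as some agent is unlikely to be
informed.

\begin{lem}\label{lem:gain}
If $u_i\le\beta/2$ for some~$i$, then $\Gamma\ge1/2$.
\end{lem}
\begin{proof}
Suppose first that $v_j\ge\beta$ for some~$j$.
We claim that every $z\in(\beta/2,\beta)$ lies in some interval $[u_i,v_i)$.
The set $\{i:u_i\le z\}$ is nonempty.
If it equals~$[n]$, take $i=j$.
Otherwise one of its members~$i$ has a neighbor~$c$ outside it, and
$v_i\ge u_c>z$.
The claim gives
\[
\Gamma\ge\psi(\beta)-\psi(\beta/2)\ge\ln(5/3)>1/2.
\]

Now suppose that all $v_i<\beta$.
Let $e_i=(v_i-u_i)_+$, so that $g_i\ge e_i/(2\beta)$.
For each~$i$ choose a neighbor $c=c(i)$.
Since $u_i\le v_c$,
\[
b_i\le\PP(X_i=1,X_c=0)=\PP(X_i=0,X_c=1)+u_i-u_c\le a_i+e_c.
\]
Hence $a_i\le e_i+rb_i\le e_i+ra_i+re_{c(i)}$.
Each agent is chosen at most $d$ times, so
\[
(1-r)\sum_ia_i\le(1+rd)\sum_ie_i\le(1+L)\sum_ie_i.
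\]
The graph is connected and $S$ is nonempty, so
$\sum_ia_i\ge\PP(S\ne[n])\ge1-\beta/2$.
Thus $\sum_ie_i\ge1/(2(1+L))$, and $\Gamma\ge L^3/(4(1+L))\ge1/2$.
\end{proof}

We now fix a $d$-network and an agent~$j$, and let
$S_t=\{i:(j,0)\to(i,t)\}$.
This set is never empty.
To compare $\Psi(S_t)$ with $\Psi(S_{t-1})$, we turn advice about~$S_t$ into
advice about~$S_{t-1}$.
The former may reveal something about the losses of round~$t$, but then this
part of its price is recovered.

\begin{lem}\label{lem:step}
If $\PP(i\in S_{t-1})\le\beta/4$ for some~$i$, then
$\Psi(S_t)\ge\Psi(S_{t-1})+\eta/8$.
\end{lem}
\begin{proof}
Write $S=S_{t-1}$, $M_i=M_i(t)$, and $M=(M_1,\dots,M_n)$.
Let $W$ be any candidate in the definition of $\Psi(S_t)$.
Only its joint law with~$S_t$ matters, so we may assume that $W$ is independent
of $(S,M)$ given~$S_t$.
Let
\[
\pi_i=\PP(M_i=0\mid W,S)
\qquad\text{and}\qquad
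\kappa_i=\EE\big[\kl(\pi_i,q)\mid W\big],
\]
where $\kl(\pi,q)$ is the relative entropy of a Bernoulli($\pi$) law with
respect to a Bernoulli($q$) law.
The set $S_t$ is a function of $(S,M)$, and $S,M_1,\dots,M_n$ are independent.
The chain rule and subadditivity of entropy therefore give
\begin{equation}\label{eq:chain}
I(W;S_t)=I(W;S)+H(M)-H(M\mid W,S)\ge I(W;S)+\sum_i\EE\,\kappa_i.
\end{equation}

By Gibbs' variational inequality and $q\le(1-4\eta)L/d$,
\[
\eta\pi_i-\kl(\pi_i,q)\le\ln\big(1+q(e^\eta-1)\big)\le q\eta(1+\eta)\le\eta r.
\]
Let $u_i,a_i,b_i,v_i,\Gamma$ now refer to the graph~$G_t$ and the conditional
law of~$S$ given~$W$.
They are thus functions of~$W$, and
\[
\PP(i\in S_t\mid W)=u_i+a_i-\EE\big[X_i(1-Y_i)\pi_i\mid W\big]
\ge v_i-\kappa_i/\eta.
\]
As $\psi$ is nondecreasing and $(1/\alpha)$-Lipschitz, we get
$\psi\big(\PP(i\in S_t\mid W)\big)\ge\psi(v_i)-\theta\kappa_i$.
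With~\eqref{eq:chain}, this yields
\begin{equation}\label{eq:pullback}
\sum_i\EE\,\psi\big(\PP(i\in S_t\mid W)\big)+\theta I(W;S_t)
\ge\sum_i\EE\,\psi(v_i)+\theta I(W;S).
\end{equation}

Apply Lemma~\ref{lem:stars} separately for each value of~$W$.
This defines a function~$V$ of $(W,S)$.
Use the pair $(W,V)$ as a candidate for $\Psi(S)$.
Since $I(W,V;S)\le I(W;S)+H(V\mid W)$, the right side of~\eqref{eq:pullback} is
at least
\[
\Psi(S)+\eta\,\EE\,\Gamma-n^{-2}.
\]
For the agent~$i$ of the hypothesis, Markov's inequality shows that
$u_i\le\beta/2$ with probability at least $1/2$.
Hence $\EE\,\Gamma\ge1/4$ by Lemma~\ref{lem:gain}.
Finally, $n^{-2}\le\eta/8$ when $C$ is large.
Taking the infimum over~$W$ finishes the proof.
\end{proof}

A constant~$W$ shows that $0\le\Psi(S_t)\le nL$.
Let $T=\lfloor8nL/\eta\rfloor+1$.
By Lemma~\ref{lem:step}, there is some $t<T$ with
$\min_i\PP(i\in S_t)>\beta/4$.
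This minimum never decreases, because $i\in S_{t+1}$ whenever a given neighbor
of~$i$ in~$G_{t+1}$ belongs to~$S_t$.
So the hypothesis of Lemma~\ref{lem:amplify} holds with $\gamma=1/(4L^3)$.
The expected flooding time is thus $O(nL^{10}\ln n/\eta)$, which proves
Theorem~\ref{thm:below}.

\section{Loss Rates Above the Threshold}\label{sec:above}

We now show that the loss rate in Theorem~\ref{thm:below} cannot be improved by
any algorithm.

\begin{thm}\label{thm:above}
For every $\varepsilon\in(0,1)$ there is a constant~$C$ with the following
property.
Let $d\ge C$, $n\ge16d$, and $q\ge(1+\varepsilon)(\ln d)/d$, and put
$R=e^{\varepsilon qn/160}$.
Then there are a $d$-network consisting of trees, initial values in $\{0,1\}$,
and two agents such that under every algorithm, with probability at least
$1-1/R$, these agents output $0$ and~$1$, respectively, at all times $t\le R$.
\end{thm}

\begin{cor}\label{cor:threshold}
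Fix $\varepsilon\in(0,1)$, and let $d=d(n)$ satisfy $d=o(n)$ and
$d/(\ln n\,\ln\ln n)\to\infty$.
Consider the expected time needed to halve the spread of the outputs, for the
best algorithm on its worst $d$-network and initial values.
As $n\to\infty$, this time is
\[
O\big(n(\ln n)^{11}\big)\quad\text{if }q\le(1-\varepsilon)\frac{\ln d}d,
\qquad\qquad
e^{\Theta(qn)}\quad\text{if }(1+\varepsilon)\frac{\ln d}d\le q\le\frac12.
\]
In the second case it is superpolynomial in~$n$.
\end{cor}
\begin{proof}
The first bound is Theorem~\ref{thm:below}.
In the second case $qn/\ln n\to\infty$, and the lower bound is
Theorem~\ref{thm:above}.
Without losses, connectivity gives $(j,0)\to(i,n-1)$ for all $i,j$.
A walk witnessing this survives the losses with probability at least
$(1-q)^n\ge e^{-2qn}$.
Lemma~\ref{lem:amplify} then gives the upper bound for the maximum rule.
\end{proof}

To prove the theorem, we run many copies of the procedure in
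Example~\ref{ex:star} along a path.
Each copy pushes the information back, and when one fails the next takes over.
Set
\[
D=d-2,\qquad m=\lceil(1-\varepsilon/4)d\rceil,\qquad
\sigma=D-m,\qquad P=D+m.
\]
For large~$d$ we have $\sigma\ge\varepsilon d/5$ and $P\le2d$.
Split the agents into two halves of sizes $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$, with initial values $0$ and~$1$.
We describe the graphs on a half of size~$N$.

The agents of the half are kept in a list with positions $1,\dots,N$.
Time is divided into phases $k=0,1,\dots$ of $m$ rounds each.
The \emph{cuts} of phase~$k$ are the integers~$z$ with
\[
D<z<N-m\qquad\text{and}\qquad z\equiv D+1-k\sigma\pmod P.
\]
The agents at positions $z-D+1,\dots,z$ are the \emph{leaves} of~$z$, and those
at positions $z+1,\dots,z+m$ are its \emph{hubs}.
These segments are disjoint for different cuts, and none contains position $1$
or~$N$.
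Throughout the phase, the agents that are not leaves form a path, in the order
of the list.
In the $s$-th round of the phase, the leaves of each cut~$z$ are attached to
the hub at position $z+s$.
After the phase, each segment is reordered so that its hubs precede its leaves.

We join the two halves by an edge between their agents at position~$1$.
All resulting graphs are trees of degree at most $D+2=d$, and they do not
depend on the losses.

Call an agent~$i$ \emph{tainted} at time~$t$ if $(j,0)\to(i,t)$ for some~$j$ in
the other half.
An untainted agent has the same state as in the execution in which all initial
values equal its own, so it outputs that value.
It suffices to show that the two agents at the ends of the lists stay
untainted.

\begin{lem}\label{lem:phase}
Let $z$ be a cut of a phase at whose beginning all tainted agents of the half
have positions at most~$z$.
During the phase and after the reordering, all tainted agents have positions at
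most $z+m$.
If every leaf of~$z$ loses its memory at least once during the phase, then
after the reordering they have positions at most $z-\sigma$.
\end{lem}
\begin{proof}
In the $s$-th round, agents at positions greater than $z+s$ only have neighbors
in their own half at positions at least $z+s$.
By induction, all tainted agents have positions at most $z+s$ after that round.
The reordering preserves the set of agents in the first $z+m$ positions, so the
first claim follows.

The only neighbor of a leaf of~$z$ in the $s$-th round is the hub at $z+s$,
which is untainted when it sends.
So a leaf that loses its memory becomes untainted and stays so for the rest of
the phase.
If all leaves do, every tainted agent is a hub of~$z$ or precedes the segment.
After the reordering, these agents fill the first $z-D+m$ positions.
\end{proof}

Define a \emph{front} by $F_0=D+1$ and the following rule.
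If $F_k\ge N-m$, stop.
Otherwise $F_k$ is a cut of phase~$k$.
Set $F_{k+1}=F_k-\sigma$ if this number exceeds~$D$ and all leaves of~$F_k$
lose their memory during the phase.
In all other cases set $F_{k+1}=F_k-\sigma+P=F_k+2m$.
The rule preserves $F_k>D$ and the congruence that defines cuts.
By Lemma~\ref{lem:phase}, all tainted agents have positions at most~$F_k$ at
the beginning of phase~$k$, and position~$N$ is untainted until the front
stops.

Since $\ln d\le(1-\varepsilon/2)qd$, the conditional probability that some leaf
of~$F_k$ keeps its memory throughout the phase is at most
\[
D(1-q)^m\le e^{\ln d-qm}\le e^{-\varepsilon qd/4}\le e^{-\lambda P},
\qquad\text{where }\lambda=\varepsilon q/8.
\]
Moreover, $\lambda\sigma\ge\varepsilon^2(\ln d)/40\ge\ln4$ for large~$d$.
Let $Z_k=e^{\lambda F_k}$ if $F_k$ is defined, and $Z_k=0$ otherwise.
If $F_k-\sigma\le D$, then $F_{k+1}\le D+P$.
Hence
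\[
\EE\,Z_{k+1}\le2e^{-\lambda\sigma}\,\EE\,Z_k+e^{\lambda(D+P)}
\le\tfrac12\,\EE\,Z_k+e^{\lambda(D+P)},
\]
and so $\EE\,Z_k\le2e^{\lambda(D+P)}$ for all~$k$.
From $n\ge16d$ we get $N-2P\ge N/2\ge n/5$.
By Markov's inequality, the front stops at a given~$k$ with probability at most
\[
2e^{-\lambda(N-2P)}\le2e^{-\varepsilon qn/40}=2R^{-4}.
\]
A union bound over both halves and at most $R$ phases gives a failure
probability of at most $4R^{-3}$.
This is at most $1/R$ for large~$d$, which proves Theorem~\ref{thm:above}.

\section{Linear Averaging Rules}\label{sec:linear}

The expected values under a linear rule evolve deterministically, so a network
needs no knowledge of the losses to act against them.
As a result, linear rules already fail at the first of the two rates in
Example~\ref{ex:star}.
The next theorem needs no lower bound on~$d$ in terms of~$n$.

\begin{thm}\label{thm:linear}
Let $d\ge3$.
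\begin{enumerate}
\item[(a)] If $q\le1/(d+1)$, there is a linear rule in which agents use only
$d$, $q$, and their current degree and loss, such that in every $d$-network
\[
\EE\,\spr\big(x(t)\big)^2\le n^2e^{-t/(d^2n^3)}\,\spr\big(x(0)\big)^2.
\]
\item[(b)] If $q\ge(1+\varepsilon)/(d-2)$ with $0<\varepsilon\le1$, and
$n\ge2d^2$, there are a $d$-network and initial values in $\{0,1\}$ such that
every linear rule satisfies
\[
\EE\,\spr\big(x(t)\big)\ge1-2t\,e^{-\varepsilon n/(4d^2)}.
\]
\end{enumerate}
\end{thm}

\begin{cor}
Let $d=\lceil(\ln n)^2\rceil$ and $2/d\le q\le(\ln d)/(2d)$.
As $n\to\infty$, the maximum rule reaches agreement in expected time
$n(\ln n)^{O(1)}$ in all $d$-networks.
In some $d$-network, every linear rule needs $e^{\Omega(n/(\ln n)^4)}$ rounds
to halve the expected spread.
\end{cor}

For part~(a), let $d_i$ be the current degree of agent~$i$.
After a loss, it gives weight $1/d_i$ to each neighbor.
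Otherwise it gives each neighbor the weight
\[
\frac1{1-q}\left(\frac1{d+1}-\frac q{d_i}\right)\ge0
\]
and itself the remaining weight $\big(1-d_i/(d+1)\big)/(1-q)$.
The expected matrix~$\bar A$ has entry $1/(d+1)$ on each edge.
It is doubly stochastic, with diagonal entries at least $1/(d+1)$.

We use the usual quadratic potential
$Q(x)=\sum_{i<j}(x_i-x_j)^2=n\sum_ix_i^2-(\sum_ix_i)^2$, as in~\cite{NOOT09}.
Condition on $x=x(t-1)$ and set
\[
s_i=\sum_j\bar A_{i,j}x_j^2-(\bar Ax)_i^2
=\sum_{j<k}\bar A_{i,j}\bar A_{i,k}(x_j-x_k)^2.
\]
Then $Q(\bar Ax)=Q(x)-n\sum_is_i$.
The values $x_i(t)$ are conditionally independent, with variances at most~$s_i$
by Jensen's inequality.
So
\[
\EE\big[Q(x(t))\mid x\big]\le Q(\bar Ax)+(n-1)\sum_is_i=Q(x)-\sum_is_i.
\]
The Cauchy--Schwarz inequality along a path from a smallest to a largest value
gives
\[
\sum_is_i\ge\frac2{(d+1)^2}\sum_{\{i,j\}\in G_t}(x_i-x_j)^2
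\ge\frac{2\spr(x)^2}{(d+1)^2n}\ge\frac{Q(x)}{d^2n^3}.
\]
Here and in the final step we use $\spr(x)^2\le Q(x)\le n^2\spr(x)^2/2$.
Iterating proves part~(a).

For part~(b), let $D=d-2$, $K=\lfloor n/(2d)\rfloor$, and
$\lambda=\varepsilon/D$.
Then $K>D$, and since $qD(1-\varepsilon/2)\ge1$,
\begin{equation}\label{eq:drift}
1-q+qe^{-\lambda D}\le1-q\lambda D(1-\varepsilon/2)\le e^{-\lambda}.
\end{equation}
Again split the agents into two halves, with initial values $0$ and~$1$.
Each half has at least $Kd\ge K(D+1)+D$ agents.
Give its agents \emph{levels} $0,\dots,K$, with $\min\{l,D\}+1$ agents on each
level $l<K$.
The remaining agents, of which there are at least~$D$, have level~$K$.

In every round, choose distinct hubs $c_0,\dots,c_{K-1}$ such that $c_l$ has
level $\min\{l+D,K\}$.
On each level $l<K$ there remain $\min\{l+1,D\}$ agents, which we attach
to~$c_l$ as leaves.
The hubs form the path $c_0,\dots,c_{K-1}$, continued by the unused agents of
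level~$K$.
The two halves are joined at their hubs~$c_0$.
This is a tree of degree at most~$d$.
After the round, $c_l$ moves to level~$l$ and its leaves move to level $l+1$.
The sizes of the levels are unchanged, so the construction can be repeated.

Let $f(l)=e^{-\lambda l}$ for $l<K$, and $f(K)=0$.
We claim that an agent~$i$ of the first half with level~$l$ at time~$t$
satisfies
\[
\EE\,x_i(t)\le f(l)+te^{-\lambda K}.
\]
This holds for $t=0$.
As $A(t)$ is independent of $x(t-1)$, the expectations evolve by the stochastic
matrix $\EE A(t)$, whose diagonal entries are at most $1-q$.
The common term $(t-1)e^{-\lambda K}$ is preserved by this matrix, so we only
have to follow the terms $f(l)$.

The hub~$c_0$ satisfies the claim because all values lie in $[0,1]$.
For $l\ge1$, the hub~$c_l$ and all its neighbors have level at least~$l$ before
the round, so it satisfies the claim too.
An unused agent of level~$K$ only has neighbors of level~$K$.
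Finally, by~\eqref{eq:drift}, a leaf of~$c_l$ receives at most
\[
(1-q)e^{-\lambda l}+qe^{-\lambda(l+D)}\le e^{-\lambda(l+1)}
\le f(l+1)+e^{-\lambda K}.
\]
This proves the claim.
The same bound holds for $1-\EE\,x_i(t)$ in the second half.
Comparing two agents of level~$K$ in different halves, and using
$\lambda K\ge\varepsilon n/(4d^2)$, proves part~(b).

\section{Conclusion}\label{sec:conclusion}

Fast consensus needs neither reliable memory nor a permanent core.
In connected undirected networks chosen independently of the losses, with a
degree bound satisfying $\ln n\,\ln\ln n\ll d\ll n$, random memory loss below
the rate $(\ln d)/d$ increases the worst-case time by at most a polylogarithmic
factor.
Above that rate, no algorithm works in polynomial time.

We have not determined the threshold for smaller degree bounds.
For a large fixed~$d$ and $n\to\infty$, Theorems~\ref{thm:above}
and~\ref{thm:linear} only place it between $1/(d+1)$ and
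$(1+\varepsilon)(\ln d)/d$.
The hypothesis $d/\ln d\ge C\ln n$ is used at a single point, namely to pay for
observing a very rare event in Case~3 of Lemma~\ref{lem:stars}.
Whether it can be removed remains open.

\begin{thebibliography}{99}

\bibitem{AKL08}
C.~Avin, M.~Kouck\'y, and Z.~Lotter.
How to explore a fast-changing world (cover time of a simple random walk on
evolving graphs).
In \emph{Proc.\ ICALP}, 2008.

\bibitem{BCF11}
H.~Baumann, P.~Crescenzi, and P.~Fraigniaud.
Parsimonious flooding in dynamic graphs.
\emph{Distributed Computing} 24, 2011.

\bibitem{BCPTZ20}
L.~Becchetti, A.~Clementi, F.~Pasquale, L.~Trevisan, and I.~Ziccardi.
Expansion and flooding in dynamic random networks with node churn.
arXiv:2007.14681, 2020.

\bibitem{CMA08}
M.~Cao, A.~S. Morse, and B.~D.~O. Anderson.
Reaching a consensus in a dynamically changing environment: A graphical
approach.
\emph{SIAM J.\ Control Optim.} 47, 2008.

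\bibitem{Eld20}
R.~Eldan.
Taming correlations through entropy-efficient measure decompositions with
applications to mean-field approximation.
\emph{Probab.\ Theory Related Fields} 176, 2020.

\bibitem{Har60}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
\emph{Proc.\ Cambridge Philos.\ Soc.} 56, 1960.

\bibitem{HT20}
W.~Hussak and A.~Trehan.
On the termination of flooding.
In \emph{Proc.\ STACS}, 2020.

\bibitem{KLO10}
F.~Kuhn, N.~Lynch, and R.~Oshman.
Distributed computation in dynamic networks.
In \emph{Proc.\ STOC}, 2010.

\bibitem{LR20}
A.~Linker and D.~Remenik.
The contact process with dynamic edges on $\mathbb{Z}$.
arXiv:1905.02641, 2019.

\bibitem{Mor05}
L.~Moreau.
Stability of multiagent systems with time-dependent communication links.
\emph{IEEE Trans.\ Automat.\ Control} 50, 2005.

\bibitem{NOOT09}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis.
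On distributed averaging algorithms and quantization effects.
\emph{IEEE Trans.\ Automat.\ Control} 54, 2009.

\bibitem{Now13}
T.~Nowak.
Asymptotic consensus without self-confidence.
arXiv preprint, 2013.

\bibitem{OT13}
A.~Olshevsky and J.~N. Tsitsiklis.
Degree fluctuations and the convergence time of consensus algorithms.
\emph{IEEE Trans.\ Automat.\ Control} 58, 2013. arXiv:1104.0454.

\bibitem{RT12}
P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
In \emph{Proc.\ SODA}, 2012.

\bibitem{SS21}
N.~Shimizu and T.~Shiraga.
Reversible random walks on dynamic graphs.
arXiv:2102.08002, 2021.

\bibitem{Tsi84}
J.~N. Tsitsiklis.
\emph{Problems in Decentralized Decision Making and Computation}.
PhD thesis, MIT, 1984.

\end{thebibliography}

\end{document}
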